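\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Prf}{\noindent{\em Proof:}\ }
\newcommand{\eopp}{\hfill\rule{6pt}{6pt}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Mc}{\mathcal{M}}

\title{Nonsingular Givens Representations of Input Normal Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessenberg input normal form represents a real stable controllable pair with $n$ states and $d$ inputs by $nd$ Givens rotations, but its angles are only generically identifiable. We construct a fixed pattern of $nd+O(d)$ rotations in which {\em every} such pair has a representation with a Jacobian of full rank. The excess is bounded independently of $n$, and is at most $4(d-1)$ when $n\ge(d-1)^2$. For $d>n$, every pattern with this property has at least $nd+(d-n)-\lfloor\log_2(d-n+1)\rfloor$ rotations. Thus $nd$ rotations do not suffice when $d\ge n+2$, and an excess of order $d$ is optimal when $d>2n$. For $n,d\ge2$, no pattern with this property has generically unique representations, even up to signs.
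\end{abstract}

\section{INPUT NORMAL PAIRS AND SINGULAR ANGLES}

This paper asks how many Givens rotations must be added to the Hessenberg input normal (HIN) representation of Riedel \cite{R} to make it locally identifiable at every system, and not only at generic ones. Throughout, $A$ is a real $n\times n$ matrix and $B$ is a real $n\times d$ matrix. The pair $(A,B)$ is {\em input normal} (IN) if
\begin{equation}
AA^*+BB^*=\Ib_n ,
\end{equation}
and it is equivalent to $(T^{-1}AT,T^{-1}B)$ for every invertible $T$. The equivalence classes of stable controllable pairs form a smooth manifold $\Mc$ of dimension $nd$ \cite{Haz}. Each class contains an IN pair.

A {\em pattern} of size $N$ is a map
\begin{equation}\label{Pat}
\theta\ \mapsto\ \big(B(\theta)\,|\,A(\theta)\big)
=E\,G_{i_1,j_1}(\theta_1)\cdots G_{i_N,j_N}(\theta_N),
\end{equation}
where $G_{i,j}$ is a Givens rotation of $\R^{n+d}$ and $E$ consists of $n$ distinct rows of $\Ib_{n+d}$. The planes and $E$ are fixed, and the angles are unrestricted. Every value of a pattern is input normal, and a state update costs at most $4N$ multiplications.

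We say that $\theta$ {\em represents} each pair equivalent to $(A(\theta),B(\theta))$. A representation of a stable controllable pair is {\em regular} if the induced map from the angles to $\Mc$ has rank $nd$ at $\theta$. Equivalently, this map has a smooth local right inverse through $\theta$. At a singular representation, some perturbation of the system cannot be produced to first order by the angles. A pattern is {\em regular} if every stable controllable pair has at least one regular representation. We write $N(n,d)$ for the least size of a regular pattern. Clearly $N(n,d)\ge nd$.

The HIN pattern has size $nd$, represents every pair, and is generically identifiable \cite{R}. To avoid jumps in the angles, \cite{R} suggests lifting the angular restrictions during optimization. This does not make the pattern regular. Let $n,d\ge2$, and take a pair whose first input column $b_1$ is zero. The first basis vector of a HIN form must be parallel to $b_1$, and an arbitrarily small perturbation can point $b_1$ in any direction. So no continuous local right inverse exists, and every HIN representation of this pair is singular.

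We show that the defect can be repaired at a cost that does not grow with the number of states. For an absolute constant $C$,
\begin{equation}\label{Up}
N(n,d)\le nd+Cd\quad\mbox{for all }n,d,\qquad
N(n,d)\le nd+4(d-1)\quad\mbox{if }n\ge(d-1)^2 .
\end{equation}
In the other direction,
\begin{equation}\label{Low}
N(n,d)\ge nd+(d-n)-\lfloor\log_2(d-n+1)\rfloor\quad\mbox{if }d>n .
\end{equation}
Hence the worst excess over all $n$ is of order exactly $d$ as $d\to\infty$. We also show that for all $n,d\ge2$, regularity is incompatible with the generic uniqueness that the HIN form enjoys.

The closest earlier work is that of Hanzon, Olivi and Peeters \cite{HOP,PHO}. They use the tangential Schur algorithm to cover $\Mc$ by overlapping IN forms, each an orthogonal product with $nd$ parameters. The form has to be selected to suit the pair. These papers do not count the rotations in a single pattern, but two counts can be read off from them. Making the $n$ direction vectors variable gives $n(2d-1)$ rotations. Alternatively, the staircase forms of \cite{PHO} differ by column permutations, so a permutation network gives $nd+O((n+d)\log(n+d))$ rotations. No switching scheme for that atlas has a cost independent of $n$ when $d\ge2$, since a minimal subatlas has $\binom{n+d-1}{n}$ charts.

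Our reduction step is the Schur step of \cite{HOP}, written in state space. The idea of making a pair controllable from one input comes from Heymann's lemma \cite{Hey}, which uses state feedback. Feedback does not in general preserve input normality. We show that a Schur step at a generic interpolation point can take its place, at a cost of three extra rotations for each input that is eliminated. The proof of nonuniqueness uses the state bundle, with which Hazewinkel \cite{Haz} showed that there is no continuous canonical form for $d\ge2$.

\medskip
{\em Notation:} The star denotes the transpose, without conjugation even for complex vectors. The entries of $G_{i,j}(\theta)$ that differ from those of the identity are $g_{ii}=g_{jj}=\cos\theta$ and $g_{ij}=-g_{ji}=\sin\theta$. Coordinates $1,\dots,d$ of $\R^{n+d}$ are the inputs. The columns of $B$ are $b_j$, and $B_J$ consists of those with $j\in J$. We write $\Rc(A,B_J)$ for the smallest $A$-invariant subspace containing these columns, and say that $J$ {\em controls} the pair if $\Rc(A,B_J)=\R^n$. By the Hautus test, this holds exactly when no complex left eigenvector $y^*$ of $A$ has $y^*B_J=0$.

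\section{Reduced Input Normal Pairs}

We use two standard facts. First, an IN pair is stable if and only if it is controllable, because $y^*A=\lambda y^*$ gives $(1-|\lambda|^2)\|y\|^2=\|B^*y\|^2$. Second, two equivalent stable IN pairs are related by a unique $T$. This $T$ is orthogonal, since both Grammians equal $\Ib_n$. It depends smoothly on the two pairs, since it is determined by their controllability matrices.

\begin{defn}\label{Red}
Let $(A,B)$ be a stable IN pair with $b_1\ne0$, and let $0\le w<1$. Set
\begin{equation}\label{Phi}
z=(\Ib_n-wA)^{-1}b_1,\qquad x=z/\|z\|,\qquad \cot\phi=w\|z\|,\quad 0<\phi\le\pi/2 .
\end{equation}
Complete $x$ to an orthogonal matrix $(x\,|\,X)$. The {\em reduced pair at $w$} has $n-1$ states and is given by
\[
A'=X^*AX,\qquad b_1'=X^*(\cos\phi\;b_1-\sin\phi\;Ax),\qquad b_j'=X^*b_j\quad(j\ge2).
\]
\end{defn}

The identity $b_1+wAz=z$ can be rewritten as
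\begin{equation}\label{Piv}
\sin\phi\;b_1+\cos\phi\;Ax=\mu x,\qquad \mu=\|z\|\sin\phi>0 .
\end{equation}
Therefore, in the basis $(x\,|\,X)$,
\begin{equation}\label{Block}
(B\,|\,A)\,G_{d+1,1}(\phi)^*=
\begin{pmatrix}\ast&\mu&\ast\\ B'&0&A'\end{pmatrix}.
\end{equation}
The rows of this matrix are orthonormal, so $(A',B')$ is input normal.

\begin{lem}\label{Reach}
If $1\in J$, then $\dim\Rc(A',B'_J)=\dim\Rc(A,B_J)-1$. In particular, the reduced pair is controllable and stable.
\end{lem}

\Prf
Write $\Rc=\Rc(A,B_J)$ and $\Rc'=\Rc(A',B_J')$. Since $\Rc$ is invariant and contains $b_1$, it contains $x$. Hence $XX^*\Rc\subset\Rc$. It follows that $X^*\Rc$ is $A'$-invariant and contains the columns of $B_J'$, so $\Rc'\subset X^*\Rc$.

Conversely, let $\mathcal S=\R x+X\Rc'$. By (\ref{Piv}) and the definition of $b_1'$, this space contains two independent combinations of $b_1$ and $Ax$, and therefore both vectors. It also contains the other columns of $B_J$, and it contains $AX\Rc'$ because $X^*AX\Rc'\subset\Rc'$. So $\mathcal S$ is invariant and contains $\Rc$. Thus $\Rc'=X^*\Rc$, and the dimension drops by one because $x\in\Rc$.
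\eopp

The next lemma is our substitute for Heymann's lemma. To {\em rotate columns $1$ and $j$ by $\beta$} means to replace $B$ by $BG_{1,j}(\beta)^*$. The new first column is $\cos\beta\;b_1+\sin\beta\;b_j$.

\begin{lem}\label{Merge}
Let $(A,B)$ be a stable IN pair with $n\ge2$. Let $j\ge2$ and $K\subset\{2,\dots,d\}\setminus\{j\}$. Suppose that $\{1,j\}\cup K$ controls the pair, and that $b_1$ and $b_j$ are not both zero. Perform the following {\em merge}:
\begin{enumerate}
\item rotate columns $1$ and $j$ by $\beta$;
\item reduce at $w\in(0,1)$;
\item rotate columns $1$ and $j$ by $\gamma$.
\end{enumerate}
If $\beta$, $w$ and $\gamma$ are chosen in turn, each outside a finite set, then the merge is defined and $\{1\}\cup K$ controls the resulting pair $(A'',B'')$. Moreover, $\dim\Rc(A'',b_1'')\ge\dim\Rc(A,b_1)-1$.
\end{lem}

\Prf
For $\lambda\in\C$, let
\[
Y_\lambda=\{y\in\C^n:\ y^*A=\lambda y^*,\ y^*B_K=0\},
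\]
and let $\Lambda$ be the finite set of $\lambda$ with $Y_\lambda\ne0$. By the Hautus test, $y\mapsto(y^*b_1,y^*b_j)$ is injective on $Y_\lambda$. Hence $\dim Y_\lambda\le2$. For all but finitely many $\beta$ modulo $2\pi$, the new first column $b$ is nonzero, and each $Y_\lambda$ with $\lambda\in\Lambda$ contains a vector $y$ with $y^*b\ne0$. Fix such a $\beta$.

We next choose $w$. Let $\mathcal K$ be the complexification of $\Rc(A,b)$. For $\lambda\in\Lambda$, the functional $y^*$ just found restricts to a nonzero left eigenvector of $A|_{\mathcal K}$. So $A$ has a right eigenvector $r_\lambda\in\mathcal K$ with eigenvalue $\lambda$. The conjugate $\bar r_\lambda$ also lies in $\mathcal K$, and $r_\lambda^*\bar r_\lambda>0$. Consequently $r_\lambda^*A^kb\ne0$ for some $k$, and the rational function
\[
w\mapsto r_\lambda^*(\Ib_n-wA)^{-1}b
\]
is not identically zero. Take $w$ outside the zeros of these functions. Then $x^*r_\lambda\ne0$ for every $\lambda\in\Lambda$.

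Define $Y'_\lambda$ in the same way for the reduced pair. We claim that $\dim Y_\lambda'\le1$ for every $\lambda\in\C$. Let $y'\in Y'_\lambda$ and $y=Xy'$. Then $y^*x=0$, $y^*B_K=0$ and $y^*(A-\lambda\Ib_n)X=0$. Hence
\begin{equation}\label{Kap}
y^*(A-\lambda\Ib_n)=\kappa\,x^* ,
\end{equation}
where the scalar $\kappa$ is linear in $y'$.

If $\lambda\notin\Lambda$, then $\kappa=0$ forces $y\in Y_\lambda=0$. So $y'\mapsto\kappa$ is injective, and the claim holds. If $\lambda\in\Lambda$, multiplying (\ref{Kap}) by $r_\lambda$ gives $\kappa=0$. Thus $y\in Y_\lambda$, and
\[
0=y^*z=\frac{y^*b}{1-w\lambda}.
\]
This confines $y$ to a proper subspace of $Y_\lambda$, and again the claim holds.

By Lemma \ref{Reach}, $\{1,j\}\cup K$ controls the reduced pair. Each of the finitely many nonzero spaces $Y'_\lambda$ is therefore spanned by a vector $y'$ with $(y'^*b_1',y'^*b_j')\ne(0,0)$. For all but finitely many $\gamma$, none of these vectors annihilates $b_1''$. The Hautus test now shows that $\{1\}\cup K$ controls $(A'',B'')$.

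Finally, a nonzero minor of the Krylov matrix of the first column is a trigonometric polynomial in the rotation angle, and it is nonzero at angle zero. So, with finitely many further exceptions, neither rotation lowers the rank of that matrix. The reduction lowers it by one, by Lemma \ref{Reach}.
\eopp

The freedom in $w$ is needed. Let $d=2$ and let $(A,B)$ consist of two parallel delay lines of length two. Reduction at $w=0$ leaves the eigenvalue $0$ with geometric multiplicity two, so no single column controls the result. Reduction at $w>0$ moves one eigenvalue to $-w/(1+w^2)$ and leaves a single Jordan block at $0$.

\section{Givens Representation of Every Input Normal Pair}

In this section $E=(0\,|\,\Ib_n)$, and $nd$ designated angles of each pattern are called {\em free}.

\begin{defn}
A pattern {\em charts} a stable IN pair if the angles that are not free can be fixed so that this pair and all nearby IN pairs are represented by free angles that depend smoothly on the pair.
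\end{defn}

Normalization by the square root of the Grammian is smooth. So if a pattern charts a pair, the map from the free angles to $\Mc$ has a smooth local right inverse. The representation is then regular, and the free angles are local coordinates.

We note one immediate rule. If a pattern charts $(A,BG^*)$, where $G$ is a rotation of two inputs, then appending $G$ on the right gives a pattern that charts $(A,B)$. The next lemma undoes a reduction. For $\alpha\in\R^d$, put
\[
V_k(\alpha)=G_{d+k,d}(\alpha_d)\cdots G_{d+k,2}(\alpha_2)\,G_{d+k,1}(\alpha_1).
\]

\begin{lem}\label{Ext}
Suppose that $(0\,|\,\Ib_{n-1})W$ charts the reduced pair of $(A,B)$ at $w$. Let $W$ act on $\R^{n+d}$ by skipping coordinate $d+1$. Then
\begin{equation}\label{ExtEq}
(0\,|\,\Ib_n)\,V_1(\alpha)\,W\,G_{d+1,1}(\phi)
\end{equation}
charts $(A,B)$. Here $\alpha$ is free, and $\phi$ is fixed at its value in {\rm(\ref{Phi})}. For $n=1$, $W$ is the empty product.
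\end{lem}

\Prf
Multiply $X$ on the right by an orthogonal matrix so that $(B'\,|\,A')=(0\,|\,\Ib_{n-1})W$ holds exactly. Now multiply (\ref{Block}) on the right by $W^*$. The last $n-1$ rows become $e_{d+2}^*,\dots,e_{d+n}^*$. By orthogonality, the first row is a unit vector supported on the first $d+1$ coordinates. Its entry in position $d+1$ is $\mu>0$. The spherical coordinates $\alpha\mapsto e_{d+1}^*V_1(\alpha)$ map $(-\pi/2,\pi/2)^d$ diffeomorphically onto the open hemisphere of such vectors. This determines $\alpha$ and gives the representation (\ref{ExtEq}).

It remains to vary the pair while $\phi$ stays fixed. Since $z+w\,dz/dw=(\Ib_n-wA)^{-1}z$, we have
\[
\frac{d}{dw}\big(w\|z\|\big)=\frac{z^*(\Ib_n-wA)^{-1}z}{\|z\|}>0 .
\]
The inequality holds because $\|wA\|<1$. By the implicit function theorem, $w\|z\|=\cot\phi$ determines $w$ as a smooth function of nearby IN pairs. If $\phi=\pi/2$, this function is identically zero. Then $x$, a local choice of $X$, and the reduced pair are smooth in $(A,B)$. By hypothesis, so are the free angles of $W$. The orthogonal correction of $X$ is therefore smooth, and so is $\alpha$.
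\eopp

Reducing at $w=0$ throughout recovers the HIN form of \cite{R}, up to signs and the arrangement of the rotations.

\begin{cor}\label{Hess}
There is a pattern of size $nd$ that charts every stable IN pair which is controlled by its first column.
\end{cor}

\Prf
We use induction on $n$, and reduce at $w=0$. By Lemma \ref{Reach}, the first column controls the reduced pair. So Lemma \ref{Ext} applies, with $H=G_{d+1,1}(\pi/2)$ as the last factor. Write
\[
V_1(\alpha)WH=\big(V_1(\alpha)H\big)\big(H^*WH\big).
\]
The first factor is $V_1$ with $\alpha_1$ shifted by $\pi/2$. As $H$ is a signed permutation, the second factor is a product of as many Givens rotations as $W$.
\eopp

Lemma \ref{Merge} cannot merge two zero columns. To avoid this case, we first move the useful inputs to the front. A sequence of transpositions of $\{1,\dots,d\}$ {\em gathers} a set $J$ if some subsequence maps $J$ onto $\{1,\dots,|J|\}$.

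Linear-time oblivious compaction is known \cite{Pes}. We need a version that has no auxiliary positions, and derive it from superconcentrators \cite{Val,Pip}. The result we use is the following. There is an integer $c$ such that, for each $m$, some acyclic digraph with at most $cm$ vertices and at most $cm$ edges has $m$ inputs and $m$ outputs with this property: any set of inputs is joined to any equally large set of outputs by vertex-disjoint paths.

\begin{lem}\label{Gather}
There is a sequence of $O(d)$ transpositions that gathers every subset of $\{1,\dots,d\}$.
\end{lem}

\Prf
We must sort any string of zeros and ones, with the ones first, and we may skip any transposition.

Suppose first that $cm$ {\em scratch} positions all hold the same symbol. Then any $m$ or fewer other positions can be sorted with $(c+2)m$ transpositions, leaving the scratch unchanged. To see this, place the vertices of the digraph on the scratch positions. The sequence consists of transpositions between the given positions and the inputs, then the edges in topological order of their tails, and then transpositions between the outputs and the given positions. We move each symbol that differs from the scratch symbol to an input. We carry these symbols along disjoint paths to the outputs of their target positions, and move them back. The same sequence serves for either scratch symbol.

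For $d<8c$, use all pairs in lexicographic order. Otherwise let $q=\lfloor d/4\rfloor$ and $m=\lfloor q/c\rfloor\ge2$, and sort the first $2q$ positions recursively. Now either the first $q$ positions hold ones, or the next $q$ hold zeros. In the second case, exchange these zeros with the last $q$ positions. In both cases, $q$ positions at one end hold their final symbol and can serve as scratch.

Cut the other $d-q$ positions into consecutive blocks of size at most $\lfloor m/2\rfloor$. The number of blocks can be bounded in terms of $c$ alone. Sort the union of every two blocks, taking the pairs in lexicographic order. After the pairs that contain the first block, that block is either full of ones, or is sorted and holds all the ones of these $d-q$ positions. Repeating this argument shows that the whole string ends up sorted.

We include the transpositions for both cases and skip those of the case that does not occur. The length satisfies $L(d)\le L(2\lfloor d/4\rfloor)+O(d)$, so $L(d)=O(d)$.
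\eopp

We now assemble the pattern. Let $r=\min(n,d)$. Let $W_r$ be the product of rotations from Corollary \ref{Hess}, acting on the inputs and the last $n-r+1$ states. For $k=r-1,\dots,1$, define
\begin{equation}\label{Wk}
W_k=V_k(\alpha^{(k)})\;W_{k+1}\;G_{1,k+1}(\gamma_k)\,G_{d+k,1}(\phi_k)\,G_{1,k+1}(\beta_k).
\end{equation}
Given a {\em routing sequence} of $\ell$ transpositions of the inputs, let $S^*$ be the product, in order, of rotations in the corresponding planes. Our pattern is
\begin{equation}\label{Main}
(B\,|\,A)=(0\,|\,\Ib_n)\,W_1\,S .
\end{equation}
The $\alpha^{(k)}$ and the angles of $W_r$ are its $nd$ free angles. Its size is $nd+3(r-1)+\ell$.

\begin{thm}\label{Upper}
The pattern {\rm(\ref{Main})} charts every stable IN pair, and hence is regular, in each of the following cases:
\begin{itemize}
\item[(a)] the routing sequence gathers every set of at most $r$ inputs;
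\item[(b)] $n\ge\max\{d,(d-1)^2\}$ and the routing sequence is $(1,2),(1,3),\dots,(1,d)$.
\end{itemize}
Consequently the bounds {\rm(\ref{Up})} hold, and $N(1,d)\le2d-1$.
\end{thm}

We merge inputs $2,\dots,r$ into input $1$, one at a time, and finish with the Hessenberg form. The work lies in showing that no merge meets two zero columns.

\medskip
\Prf
When its angles are $0$ or $\pi/2$, the factor $S^*$ applies any chosen subsequence of the transpositions to the columns of $B$, up to signs.

(a) Choose a set $J$ of inputs that controls the pair and is minimal under inclusion. Let $g=|J|$. By minimality, no column in $J$ lies in the reachable space of the others. So, in any order, each column strictly enlarges the reachable space of its predecessors. In particular $g\le r$. After routing, we may assume that $J=\{1,\dots,g\}$.

For $k=1,\dots,r-1$, apply Lemma \ref{Merge} with $j=k+1$ and $K=\{i:k+2\le i\le g\}$. By induction, the set $\{1\}\cup\{i:k+1\le i\le g\}$ controls the pair before the $k$th merge. That pair has $n-k+1\ge2$ states. We check that its columns $1$ and $k+1$ are not both zero.

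If $k\ge g$, then column $1$ alone controls the pair, and so is nonzero. If $k<g$, then initially
\begin{equation}\label{Gap}
\dim\Rc(A,B_{\{1,\dots,k\}})<\dim\Rc(A,B_{\{1,\dots,k+1\}}).
\end{equation}
The earlier merges rotate only columns among $1,\dots,k$, and such rotations change neither space. By Lemma \ref{Reach}, each reduction lowers both dimensions by one. So (\ref{Gap}) still holds before the $k$th merge, and column $k+1$ is nonzero.

After $r-1$ merges, column $1$ controls the remaining pair, and $W_r$ charts it by Corollary \ref{Hess}. We undo the merges in reverse order, using Lemma \ref{Ext} and the rule for input rotations. This yields (\ref{Wk}) and then (\ref{Main}).

(b) Here $r=d$. The spaces $\Rc(A,b_j)$ together span $\R^n$, so one of them has dimension at least $n/d>d-2$. Route the corresponding column to position $1$, and proceed as in (a) with $g=d$. By the last assertion of Lemma \ref{Merge}, the reachable space of column $1$ has dimension at least $d-k\ge1$ before the $k$th merge. So column $1$ is nonzero, and the rest of the argument is unchanged.

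Part (a) and Lemma \ref{Gather} give the first bound in (\ref{Up}). For $n=1$, the sequence in (b) gathers every singleton, so (a) gives $N(1,d)\le2d-1$. Part (b) gives the second bound in (\ref{Up}), except for $(n,d)=(1,2)$, which the preceding sentence covers.
\eopp

For $d=2$ and $n\ge2$, the routing can be omitted, because the single merge needs only $B\ne0$. Thus three rotations beyond the HIN count suffice for two inputs. In general, once the routing is set, independent choices of $\beta_k$, $w_k$ and $\gamma_k$ from continuous distributions succeed with probability one.

Theorem \ref{Upper} carries over to stable minimal systems $(A,B,C,D)$. For a minimal realization, any first order variation that leaves the impulse response unchanged is an infinitesimal change of basis \cite{GW}. Such a variation does not move the class of $(A,B)$. At a charting representation it therefore does not move the free angles, and by controllability the change of basis is then zero. So the impulse response has an injective derivative with respect to the free angles and the entries of $C$ and $D$.

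\section{Lower Bounds for Regular Patterns}

Our first bound applies to arbitrary patterns of the form (\ref{Pat}). The obstruction is a pair that ignores most of its inputs. A pattern must be able to reach every input, and the rotations that serve only the ignored inputs contribute nothing to the Jacobian.

\begin{lem}\label{Tree}
Take a rooted tree with $d$ leaves in which every internal node has two children, and let $1\le n\le d$. There is a set $J$ of $n$ leaves such that at least $(d-n)-\lfloor\log_2(d-n+1)\rfloor$ internal nodes have no descendant in $J$.
\end{lem}

\Prf
A {\em branch} is a node together with all its descendants. We choose $J$ so that the other $d-n$ leaves are exactly the leaves of $h$ disjoint branches, where $2^h\le d-n+1$. These branches have $d-n-h$ internal nodes, which proves the lemma.

We use induction on $d$. If $n=d$, take $h=0$. Otherwise, let the two branches below the root have $a\le b$ leaves. If $n>a$, put all leaves of the smaller branch in $J$, and choose the other $n-a$ in the larger branch by induction. This leaves $d-n$ unchanged. If $n\le a$, choose $J$ in the smaller branch by induction, and add the larger branch to the list. Then $h$ increases by one, and
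\[
d-n+1=b+(a-n+1)\ge2(a-n+1),
\]
as required.
\eopp

\begin{thm}\label{Lower}
If $d>n$, every regular pattern has size at least
\[
nd+(d-n)-\lfloor\log_2(d-n+1)\rfloor .
\]
In particular, no pattern of size $nd$ is regular when $d\ge n+2$.
\end{thm}

\Prf
Let $\Gamma_t$ be the graph on the $n+d$ coordinates with edges $\{i_t,j_t\},\dots,\{i_N,j_N\}$. Let $C_t$ be its component that contains $\{i_t,j_t\}$. The product $F_t=G_{i_t,j_t}\cdots G_{i_N,j_N}$ is block diagonal with respect to the components of $\Gamma_t$.

We first show that all inputs lie in one component of $\Gamma_1$. Each row of $EF_1$ is supported in a single component. So if inputs $i$ and $j$ lay in different components, then $b_i(\theta)^*b_j(\theta)=0$ for every $\theta$. However, $B^*B$ is the same for equivalent stable IN pairs. For IN pairs with $A=0$, it can be any orthogonal projection of rank $n$ in $\R^d$. Since $n<d$, some such projection has a nonzero $(i,j)$ entry, and that pair would have no representation.

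Now add the edges in the order $t=N,N-1,\dots,1$. Exactly $d-1$ of them join two components that both contain inputs. These edges are the internal nodes of a binary tree whose leaves are the inputs. The leaves below node $t$ are the inputs in $C_t$. Choose $J$ by Lemma \ref{Tree}. Consider the pair with $A=0$ whose matrix $B$ consists of the rows of $\Ib_d$ indexed by $J$. It is stable and input normal.

Let $\theta$ be any representation of this pair. Then $Q=(B(\theta)\,|\,A(\theta))$ vanishes in all columns outside $J$. If $C_t\cap J=\emptyset$, the columns in $C_t$ also vanish in
\[
QF_t^*=E\,G_{i_1,j_1}\cdots G_{i_{t-1},j_{t-1}} .
\]
The derivative of $G_{i_t,j_t}$ is supported in rows $i_t$ and $j_t$, both of which belong to $C_t$. Hence $\partial Q/\partial\theta_t=0$.

By Lemma \ref{Tree}, this happens for at least $(d-n)-\lfloor\log_2(d-n+1)\rfloor$ values of $t$. At a regular representation, at least $nd$ other angles must remain.
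\eopp

Theorems \ref{Upper} and \ref{Lower} give $N(n,d)-nd=\Theta(d)$ uniformly for $d>2n$. For one state they give
\[
2d-1-\lfloor\log_2d\rfloor\le N(1,d)\le2d-1 .
\]
For fixed $t$, Groenland, Johnston, Radcliffe and Scott \cite[Theorem 3]{GJRS} construct sequences of $(2+o(1))d$ transpositions that can send positions $1,\dots,t$ to any $t$ prescribed positions. Reversing such a sequence gives a routing sequence for Theorem \ref{Upper}(a). So for fixed $n$ and $d\to\infty$, the excess lies between $(1-o(1))d$ and $(2+o(1))d$.

When $n\ge d-1$, these results do not exclude a regular pattern of size $nd$. The next theorem shows that, for $n,d\ge2$, such a pattern would lose the generic uniqueness of the HIN form. Call two representations {\em essentially different} if their matrices $(A,B)$ are not related by a change of basis that is diagonal with entries $\pm1$.

\begin{thm}\label{Many}
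Let $n,d\ge2$, and put
\[
M=\max\big\{2,\ \lfloor n/2\rfloor\lfloor(d-1)/2\rfloor+1\big\}.
\]
For every regular pattern, there is a nonempty open subset of $\Mc$ on which each class has at least $M$ essentially different regular representations.
\end{thm}

The proof combines Hazewinkel's state bundle with the cup product argument of Schwarz \cite{Sch}. The formulas for characteristic classes are in \cite{MS}.

\medskip
\Prf
For $p\in\Mc$, let $\nu(p)$ be the number of essentially different regular representations of $p$. A regular representation extends continuously to nearby classes and remains regular. Essentially different representations remain so. Hence each set $\{\nu\ge j\}$ is open. Suppose that $1\le\nu\le M-1$ everywhere.

Let $m=\lfloor n/2\rfloor$, and fix distinct $\lambda_1,\dots,\lambda_m$ in the open upper half of the unit disc. For unit vectors $h_1,\dots,h_m\in\C^d$, consider the system
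\[
\xi_i(t+1)=\lambda_i\xi_i(t)+h_i^*u(t),\qquad \xi_i\in\C,\quad u\in\R^d ,
\]
as a real system with $2m$ states. If $n$ is odd, add a real state with $\xi_0(t+1)=u_1(t)$. The eigenvalues are distinct and every mode is driven, so the system is stable and controllable.

Multiplying $h_i$ by a phase amounts to multiplying $\xi_i$ by the same phase. We thus obtain a continuous map from $P=(\C\mathbb P^{d-1})^m$ to $\Mc$, and we regard $\nu$ as a function on $P$. The state spaces form a real vector bundle $\mathcal E$ over $P$. It is the sum of the $m$ Hopf line bundles, together with a trivial real line if $n$ is odd. A representation of the system at a point of $P$ determines a unique basis of the fiber of $\mathcal E$, and does so continuously.

Let $Z_j=\{\nu=j\}\subset P$. Near a point of $Z_j$, the continuations of its $j$ representations are essentially different. On $Z_j$ they therefore account for all regular representations, up to signs. The associated bases, with all $2^n$ choices of sign, form a finite covering of $Z_j$. The pullback of $\mathcal E$ to this covering is trivial.

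If $M=2$, then $Z_1=P$. As $P$ is simply connected, $\mathcal E$ is trivial. But on a projective line in the first factor, $\mathcal E$ is the Hopf bundle plus a trivial bundle, and its Stiefel--Whitney class $w_2$ is nonzero. This is a contradiction.

If $M>2$, then $M-1=mk$ with $k=\lfloor(d-1)/2\rfloor$. Pullback to a finite covering is injective in rational \v Cech cohomology, by the transfer map. So the rational Pontryagin class $p_1(\mathcal E)$ vanishes on $Z_j$. The set $Z_j$ is closed in the open set $\{\nu\ge j\}$. By tautness of closed subsets of paracompact Hausdorff spaces \cite[\S6.6]{Spa}, the class vanishes on an open neighborhood of $Z_j$. These $M-1$ neighborhoods cover $P$, so $p_1(\mathcal E)^{mk}=0$. On the other hand,
\[
p_1(\mathcal E)=a_1^2+\dots+a_m^2\quad\mbox{in}\quad
H^*(P;\mathbb Q)=\mathbb Q[a_1,\dots,a_m]/(a_1^d,\dots,a_m^d).
\]
In the $mk$th power, the monomial $a_1^{2k}\cdots a_m^{2k}$ has a positive coefficient, and it is nonzero because $2k<d$. This is again a contradiction.
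\eopp

\section{Summary}

The HIN form has the least possible number of rotations and is generically identifiable, but for $n,d\ge2$ there are pairs at which all of its representations are singular. The pattern (\ref{Main}) gives every stable controllable pair a regular representation. It keeps the identity Grammian and the fast state update, and adds $O(d)$ rotations however many states there are. Once the added angles are suitably fixed, the remaining $nd$ angles are local coordinates.

Two limits apply to any such improvement. Extra rotations are unavoidable when $d\ge n+2$, and their number must be of order $d$ when $d>2n$. Generic uniqueness must be given up whenever $n,d\ge2$.

We have not determined whether $N(n,d)>nd$ when $n\ge d-1$ and $n,d\ge2$. Our results also concern only the rank of the Jacobian, and we prove no bound on its condition number. It would be useful to know whether the added angles in (\ref{Main}) can always be chosen to make this number polynomial in $n$, $d$ and the reciprocal of the stability margin.

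\end{document}
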